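# Computable Variants of AIXI whose Policies are Almost Surely Incomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

UCAI is a variant of AIXI over terminating programs that avoids ties between actions by randomizing the low bits of its prior. This paper asks whether the resulting policy is a computable function, and shows that the answer depends on the horizon:

1. Unless the lookahead is bounded or eventually doubles at regular intervals, the policy is incomputable with probability 1, for every language containing two explicit programs, every prefix code, and every size of perturbation.
2. For each remaining horizon, every language has an extension, with program lengths multiplied by at most $1+\varepsilon$ up to an additive constant, in which all sufficiently small perturbations give the same computable policy.
3. The second result is false for $\varepsilon=0$.

## 1 Introduction

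AIXI (Hutter, 2007) is the Bayes-optimal reinforcement learning agent for a prior over all programs. It is incomputable for every universal machine (Leike and Hutter, 2015a). Restricting the programs to a terminating language makes the action values computable. Choosing an exactly best action can still fail, because equality of computable reals is undecidable.

Unlimited Computable AI, or UCAI (Katayama, 2019), removes this obstacle by multiplying each prior weight by an independent random factor in $[1-\delta,1]$. Katayama suggests $\delta=2^{-64}$ and proves that action selection then halts with probability 1.

This algorithm reads an infinite random *seed*, so its halting does not tell us whether the *policy*, the map from histories to actions, is a computable function. The seed might only guard against ties and leave the decisions alone. It might also affect so many decisions that no finite program reproduces them. We prove three theorems about which of these happens.

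The first theorem covers a class of horizons that we call *crowded*, including $m(k)=2k$ and $m(k)=k^2$. For these, changing the weight of one particular program by any amount changes the policy. Hence the policy of UCAI is almost surely incomputable. It is not even arithmetical, whereas AIXI has optimal policies within the fourth level of the arithmetical hierarchy (Leike and Hutter, 2015a).

The second theorem is a converse. For every other horizon, one can make the policy computable and independent of the seed, at the cost of a factor $1+\varepsilon$ in program length. The third theorem shows that an additive constant in program length is not enough.

To show that a weight affects the policy, we have to overcome three problems:

- **Problem 1.** Infinitely many other programs enter each comparison, and they might keep every comparison far from a tie.
- **Problem 2.** An experiment that distinguishes two programs refutes one of them, after which their relative weight is irrelevant.
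- **Problem 3.** There are only finitely many reward values, but a weight must be measured to arbitrary precision.

We deal with them as follows:

1. We refute the heavy programs that disagree with our two programs at places where those two agree with each other.
2. We repeatedly offer the experiment, as a lottery, but never carry it out.
3. We set the lottery against a descending sequence of sure payments, each spread over many steps.

Measuring a belief by comparing a lottery with graded alternatives is an idea of Becker et al. (1964); see also Karni (2009). The first step resembles the locking sequence argument of Blum and Blum (1975). The closest earlier result on dependence upon the prior is the dogmatic prior of Leike and Hutter (2015b). It uses a large reweighting to make a given computable policy uniquely optimal on its own histories, as long as its value stays above a threshold. Our first theorem concerns arbitrarily small changes to every prior. Our second gives stability on all histories, with no condition on the value.

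Section 2 fixes the definitions, Section 3 states the results, and Section 4 discusses their scope. The proofs of the theorems are in Appendix A.

## 2 Preparation

### 2.1 Terminating Models

The sets $\mathcal A$ of actions and $\mathcal E$ of perceptions are finite, and $0,1\in\mathcal A$. Each perception carries a rational reward, and at least two reward values occur. A positive affine change of rewards preserves optimal actions, so we let the smallest reward be 0 and the largest be 1. Fix perceptions $e^0$ and $e^1$ with these rewards.

An *environment* maps each non-empty finite list of actions to the perception that answers its last action. A *history at time $k$* is a list of $k-1$ action-perception pairs. We write $q\sim h$, and call $q$ *consistent* with $h$, if $q$ answers the actions of $h$ with the perceptions of $h$.

**Definition 1 (Terminating model).** A *terminating model* $\mathcal M$ is a decidable prefix-free set of binary programs, together with an always halting interpreter that makes each program an environment. Let $l(q)$ be the length of $q$, and let $\xi_1(q)=2^{-l(q)}$. We require that $\sum_q\xi_1(q)$ is a computable real and that every history is consistent with some program.

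The first requirement allows the infinite sums below to be evaluated. The second holds in any language that can express finite tables by conditionals.

### 2.2 UCAI

Throughout, the horizon function $m$ is computable and non-decreasing, with $m(k)\ge k$. The *lookahead* is
$$H(k)=m(k)-k+1.$$

A *prior* is a function $\rho:\mathcal M\to(0,1]$ with sum at most 1. We put $\rho(h)=\sum_{q\sim h}\rho(q)$.

Let $h$ be a history at time $k$. A *plan* $\sigma$ chooses the actions at times $k,\dots,m(k)$ as functions of the perceptions received since $h$. There are finitely many plans. For $q\sim h$, let $G(q,\sigma)$ be the total reward that $\sigma$ receives from $q$ at these times. The usual expectimax action value can be written as
$$Q_\rho(h,a)=\max_{\sigma\text{ starting with }a}\ \sum_{q\sim h}\rho(q)\,G(q,\sigma). \tag{1}$$
An action is *$\rho$-optimal* at $h$ if it maximizes $Q_\rho(h,\cdot)$. A policy is $\rho$-optimal if it selects such an action at every history.

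**Definition 2 (UCAI).** Fix a rational $\delta\in(0,1)$. A *seed* is a function $d:\mathcal M\to[0,1]$, and it defines the prior
$$\xi_2(q)=\xi_1(q)\,(1-\delta d(q)).$$
UCAI draws the values $d(q)$ independently and uniformly, and follows a $\xi_2$-optimal policy.

Theorem 2 of Katayama (2019) says that, with probability 1, this policy can be computed *from the seed*. Our results are consistent with that theorem and do not use it.

Each action value is continuous in the seed for the product topology. Thus the set of seeds for which a given policy is optimal is closed, and in particular measurable.

## 3 Contributions

### 3.1 Classifying the Horizons

What matters is whether many consecutive decisions can look ahead to nearly the same time.

**Definition 3 (Sparse and crowded horizons).** The horizon $m$ is *sparse* if there is an integer $B\ge1$ such that
$$H(k+B)\ge 2\,(H(k)-B)\qquad\text{for all }k. \tag{2}$$
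Otherwise it is *crowded*.

**Lemma 1 (Growth of sparse horizons).** *The horizon is sparse if and only if either $H$ is bounded, or there is $B'\ge1$ such that $H(k+B')\ge2H(k)$ for all large $k$.*

*Proof.* Eq. (2) says that $H(k+B)-2B\ge2(H(k)-2B)$. If it holds and $H$ is unbounded, then $H$ tends to infinity along an arithmetic progression of step $B$. Since $H(k+1)\ge H(k)-1$, it follows that $H(k)\to\infty$. Then $H(k+2B)\ge4H(k)-6B\ge2H(k)$ for large $k$.

Conversely, if $H$ is bounded, take $B\ge\max H$. In the other case, take a multiple of $B'$ that exceeds $H(k)$ for the finitely many exceptional $k$. ∎

Constant lookaheads and $m(k)=2^k$ are therefore sparse. Every unbounded lookahead of subexponential growth is crowded.

### 3.2 Incomputability for Crowded Horizons

**Theorem 1 (The policy determines a weight).** *Let $m$ be crowded. There are computable environments $p_0$ and $p_1$ with the following property.*

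*Let $\mathcal M$ be any terminating model containing programs for them, also denoted by $p_0$ and $p_1$. Then there is a computable infinite history $h_\infty$, consistent with both, such that whenever two priors $\rho,\rho'$ differ at $p_1$ and nowhere else, there are infinitely many prefixes of $h_\infty$ at which no action is both $\rho$-optimal and $\rho'$-optimal.*

*The two environments are primitive recursive in $m$. If $m(t)$ is computable in time polynomial in $t$, then so are their $t$-th perceptions.*

Appendix A.3 contains the proof. Nothing is assumed about the lengths of the two programs or about the weights of the others. For example, the theorem applies to the typed λ-calculus known as Gödel's System T, whenever $m$ is crowded and primitive recursive.

**Corollary 1 (Incomputability of the policy of UCAI).** *For $m$ and $\mathcal M$ as in Theorem 1 and every $\delta$, the following hold.*

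1. *Each fixed policy is $\xi_2$-optimal with probability 0. Hence, with probability 1, no $\xi_2$-optimal policy is computable or arithmetical.*
2. *For every seed, the real $d(p_1)$ is computable from any $\xi_2$-optimal policy together with the other coordinates of the seed.*

*Proof.* Fix a policy $\pi$ and all coordinates other than $x=d(p_1)$. By Theorem 1, $\pi$ is optimal for at most one $x$. Fubini's theorem gives probability 0, and there are only countably many arithmetical policies.

For the second claim, the action values are computable functions of $x$ relative to the other coordinates. Using $\pi$, we can therefore enumerate relatively open intervals whose union is the set of $x\in[0,1]$ for which $\pi$ is not optimal. This union misses only the true value. By compactness, the enumeration eventually confines that value to an interval of any requested length. ∎

### 3.3 Hiding the Seed for Sparse Horizons

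**Theorem 2 (A policy independent of the seed).** *Let $m$ be sparse with constant $B$, let $\mathcal M$ be a terminating model, and let $0<\varepsilon\le1$. There are a terminating model $\mathcal M'$ and a computable policy $\pi$ such that:*

1. *Every $q\in\mathcal M$ has an equivalent program in $\mathcal M'$ of length at most $(1+\varepsilon)\,l(q)+O(1)$, where the constant depends only on $B$ and $\varepsilon$.*
2. *If $\delta\le\varepsilon\,(16B)^{-B}/128$, then for every seed on $\mathcal M'$ and every history $h$, the action $\pi(h)$ is the only $\xi_2$-optimal action.*

The bound admits $\delta=2^{-64}$ with $\varepsilon=0.01$, both for $m(k)=2^k$ and for constant lookaheads up to 14.

In the proof (Appendix A.3), each new program imitates an old one until the old one is about to contradict the prediction of the mixture for a prescribed number of times. It then starts to reward the agent for having followed $\pi$. Such rewards become available where the old programs disagree, which is also where the seed could matter. Sparseness ensures that at most $B$ decisions compete for the same part of the payment.

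The two theorems together identify the horizons for which expressiveness alone forces incomputability.

**Corollary 2 (Dichotomy).** *The horizon is crowded if and only if there is a finite set of computable environments such that, for every terminating model containing them and every $\delta$, the policy of UCAI is almost surely incomputable.*

*Proof.* For crowded horizons, use Corollary 1. For sparse horizons, any finite set of computable environments becomes a terminating model after adding programs for all finite tables. Apply Theorem 2 to this model. ∎

### 3.4 The Cost of Hiding the Seed

For each binary string $x$, define the *lookup environment* $q_x$. It repeats the following phase.

1. It reads actions as bits, treating every non-zero action as 1, until they form a code word for a pair $(X^+,X^-)$ of disjoint finite sets of strings. Any fixed effective prefix code may be used. Meanwhile it outputs $e^0$.
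2. Let $k$ be the next time and $a_k$ the action then. If $a_k=0$ and $x\in X^+$, or if $a_k\ne0$ and $x\in X^-$, it outputs $e^1$ at all times $k,\dots,m(k)$. Otherwise it outputs $e^0$ at these times.

Thus $q_x$ is a single fixed program applied to the literal $x$.

**Theorem 3 (Concise literals expose the seed).** *Let $m$ be any horizon. Suppose that $\mathcal M$ contains programs for all $q_x$, and that there are numbers $\gamma_n>0$ with*
$$\xi_1(q_x)\ge2^{-n}\gamma_n\quad(|x|=n\ge1),\qquad\sum_n n\gamma_n=\infty.$$
*Then, for every $\delta$, each fixed policy is $\xi_2$-optimal with probability 0.*

The proof is also in Appendix A.3. The hypothesis holds if $l(q_x)\le|x|+2\log_2|x|+O(1)$, which is the cost of an ordinary self-delimiting literal. It still holds after any extension that increases program lengths by at most a constant. Hence Theorem 2 cannot hold with $\varepsilon=0$, however small a positive $\delta$ is used.

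## 4 Conclusions

For the usual growing horizons, the random bits of UCAI do more than break ties. The algorithm halts with probability 1, but with probability 1 no finite program has the same policy. In particular, no pseudo-random generator with a finite seed reproduces it. For sparse horizons this can be prevented, and in general prevention costs more than a constant number of bits per program.

These statements concern the policy on all histories, which is also the scope of Katayama's proof. The history $h_\infty$ may contain actions that the agent would not choose, as when the agent only advises an operator. This cannot be avoided in general.

**Remark 1.** Divide time computably into episodes of unbounded length, and let $m(k)$ be the end of the episode containing $k$. This horizon is crowded. Given $\mathcal M$, put $V(h)=\max_aQ_{\xi_1}(h,a)>0$. Choose a computable $\pi$ with $Q_{\xi_1}(h,\pi(h))>(1-2^{-k-1})V(h)$ at each time $k$. By backward induction, following $\pi$ to the end of the episode has value at least $V(h)/2$.

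Now apply the dogmatic construction of Leike and Hutter (2015b). Let the program $100q$ behave as $q$. Let $0q$ behave as $q$ until the agent deviates from $\pi$, and output $e^0$ from that step on. On a history that follows $\pi$, the action $\pi(h)$ has perturbed value at least $(1-\delta)V(h)/4$, while every other action has value at most $V(h)/8$. So for $\delta<1/2$, an agent that is never overruled follows $\pi$ for every seed.

The model $\mathcal M'$ of Theorem 2 need not be closed under the program constructs of $\mathcal M$. We leave open whether, for exponential horizons, the seed can be hidden by changing only the code of a language such as System T.

## A The Detailed Proofs

Appendix A.1 builds the environments for Theorem 1, and Appendix A.2 builds the payments for Theorem 2. Appendix A.3 proves the three theorems.

### A.1 Descending Offers for Crowded Horizons

In this subsection $m$ is crowded.

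**Lemma 2 (Nearly equal horizons).** *For all integers $N\ge2$, $i\ge1$ and $T\ge0$, there is $s\ge T$ such that $n=m(s+1)-(s+N)+1$ satisfies*
$$n\ge i,\qquad m(s+N)-m(s+1)\le n/i. \tag{3}$$

*Proof.* Put $B=T+iN+i$, and choose $k$ violating Eq. (2). Let $t=k+B$ and $x=H(k)-B=m(k)-t+1$. Then $1\le H(t)<2x$, so $x>0$ and $m(t)-m(k)<x$.

Divide the times $k+T,\dots,k+T+iN-1$ into $i$ blocks of $N$ consecutive times. On one block, say $s+1,\dots,s+N$, the function $m$ increases by less than $x/i$. We have $s\ge T$ and $s+N\le t-i-1$. Hence $n\ge x+i$, which gives Eq. (3). ∎

**The rounds.** Give round $i\ge1$ the *type* $(N_i,L_i)$, where $N_i-2$ and $L_i$ are the exponents of 2 and 3 in $i$. Every type $(N,L)$ with $N\ge2$ and $L\ge0$ occurs infinitely often.

Set $T_0=0$. Let $s_i$ be the least $s$ supplied by Lemma 2 for $(N_i,i,T_{i-1})$, and set $T_i=m(s_i+N_i)$. Round $i$ consists of the times $T_{i-1}+1,\dots,T_i$. Within one round we drop the subscript and write $r_j=1-j/N$ for $0\le j\le N$.

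**The environments.** For $1\le j\le N$, *offer $j$* is made at time $s+j$. Action 0 declines it, and every other action accepts it. Actions at other times are ignored. For $b\in\{0,1\}$, the environment $p_b$ behaves as follows in each round.

- Before time $s+N$, it outputs $e^0$.
- If $j$ is the first accepted offer, then from time $s+N$ to the end of the round it outputs $e^0$ or $e^1$ so that the first $\nu$ of these rewards sum to $\lfloor\nu r_j\rfloor$, for each $\nu$. The next round then begins.
- If all $N$ offers are declined, it outputs $e^b$ at time $s+N$ and forever afterwards.

Only rounds with $T_{i-1}<t$ matter at time $t$. They have $i\le t$ and $N_i\le t+1$, and only candidates $s<t$ need to be tested in Eq. (3). The $t$-th perception is thus obtained from the actions and $m(1),\dots,m(2t)$ by polynomially many elementary operations. This gives the complexity claims of Theorem 1.

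**The history.** A list of actions for one round is *safe* if it accepts some offer. We construct $h_\infty$ by playing safe lists against $p_0$, so that it is also consistent with $p_1$.

Order $\mathcal M$ by length and then lexicographically. At the start of round $i$, let $S$ be the set of those among the first $L_i$ programs that are consistent with the history so far.

- If some member of $S$ answers some safe list differently from $p_0$, play the first such list.
- Otherwise, call the round *quiet*. Play action 1 at time $s+N$ and action 0 at all its other times.

Each round requires finitely many terminating computations, so $h_\infty$ is computable. It does not depend on any prior.

**Lemma 3 (Quiet rounds recur).** *There are infinitely many quiet rounds of each type.*

*Proof.* Each round of type $(N,L)$ that is not quiet makes one more of the first $L$ programs inconsistent. There are at most $L$ such rounds. ∎

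Consider a quiet round $i$ of type $(N,L)$ such that $p_0,p_1$ are among the first $L$ programs. Let $h_j$ be the prefix of $h_\infty$ at time $s+j$, and let $n$ be as in Lemma 2.

For a prior $\rho$, put $W=\sum_{q\in S}\rho(q)$. Let $V(\nu)$ be the largest $\rho$-weighted sum, over $q\in S$, of the rewards earned by a $\nu$-step plan that starts with action 0 at $h_N$. The rate of payment of the lottery is
$$\varphi(\rho)=\frac{V(n)}{Wn}\in[0,1].$$

**Lemma 4 (Decisions in a quiet round).** *Suppose also that $i\ge8N$, and that the programs after the first $L$ have total weight at most $\rho(p_0)/(16N)$. For $1\le j<N$:*

1. *If $\varphi(\rho)\le r_{j+1}$, then action 0 is not $\rho$-optimal at $h_j$.*
2. *If $\varphi(\rho)\ge r_{j-1}$, then action 0 is the only $\rho$-optimal action at $h_j$.*

*Proof.* Put $n_j=m(s+j)-(s+N)+1$. By Eq. (3), $i\le n\le n_j\le(1+1/i)n$. Since $V(n)\le V(n_j)\le V(n)+W(n_j-n)$, we have
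$$\left|\frac{V(n_j)}{Wn_j}-\varphi(\rho)\right|\le\frac1i.$$

First restrict the sum in Eq. (1) to $S$. All members of $S$ agree with $p_0$ on safe lists. In particular, they output $e^0$ in this round before time $s+N$, whatever the actions are. The horizon $m(s+j)$ lies within the round. Accepting at $h_j$ therefore has restricted value $W\lfloor n_jr_j\rfloor$.

A plan that declines at $h_j$ either accepts a later offer or declines all of them. So declining has restricted value
$$\max\{W\lfloor n_jr_{j+1}\rfloor,\ V(n_j)\}.$$

Every consistent program outside $S$ comes after the first $L$. Since $H(s+j)\le n_j+N\le2n_j$ and $W\ge\rho(p_0)$, these programs add between 0 and $Wn_j/(8N)$ to any action value.

Divide by $Wn_j$, and use $1/n_j\le1/i\le1/(8N)$. Every accepting action then has value within $1/(4N)$ of $r_j$. Action 0 has value within $1/(4N)$ of $\max\{r_{j+1},\varphi(\rho)\}$. Both claims follow, because consecutive rates differ by $1/N$. ∎

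### A.2 Payment Schedules for Sparse Horizons

In this subsection $m$ is sparse with constant $B$. Put $\kappa=1/(16B)$ and $\lambda=1+1/(2B)$.

For a time $t$, let $K_t=\{k\le t:m(k)\ge t\}$. This is the interval of decision times whose plans include time $t$. For $k\in K_t$, put $n_k=m(k)-t+1$. Cut $K_t$ between $k$ and $k+1$ whenever $n_{k+1}\ge\lambda n_k$, and call the resulting intervals *clusters*.

**Lemma 5 (Clusters are small).** *Each cluster has at most $B$ elements.*

*Proof.* If $k$ and $k+B$ lie in one cluster, then $n_{k+B}<\lambda^Bn_k<2n_k$. On the other hand, with $y=t-k-B\ge0$, Eq. (2) gives
$$n_{k+B}=H(k+B)-y\ge2(H(k)-B-y)=2n_k.\qquad∎$$

Suppose that signs $v_k\in\{-1,1\}$ are given for $k\in K_t$. For a cluster $C=\{k_1<\dots<k_b\}$, define
$$\theta_C=\frac12+\sum_{i=1}^b v_{k_i}\kappa^i. \tag{4}$$

**Lemma 6 (All cluster rates can be paid at once).** *From $t$, the signs, and an integer $D\ge1$, one can compute $D$ infinite binary sequences with the following property. For every cluster $C$ and every $k\in C$, the sum of the first $n_k$ terms, averaged over the sequences, lies in*
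$$[(\theta_C-1/D)\,n_k,\ \theta_C\,n_k].$$

*Proof.* Let $y$ be the piecewise linear function through $(0,0)$ and all points $(n_k,\theta_Cn_k)$, constant after the last point. It is well defined, because equal values of $n_k$ belong to one cluster.

We have $|\theta_C-1/2|\le\kappa/(1-\kappa)\le1/(15B)$. On the initial segment and within a cluster, the slope of $y$ is some $\theta_C$. Between neighbouring points $n<n'$ of different clusters, we have $n'\ge\lambda n$. There the slope differs from $1/2$ by at most
$$\frac1{15B}\cdot\frac{n'+n}{n'-n}\le\frac{4B+1}{15B}\le\frac13.$$
All slopes therefore lie in $[0,1]$.

For $1\le u\le D$, let the $x$-th term of sequence $u$ be 1 exactly when $u\le D\,(y(x)-y(x-1))$. The average of the $x$-th terms is the increment of $y$ rounded down to a multiple of $1/D$. Summing over $x\le n_k$ proves the claim. ∎

### A.3 Proofs of the Main Theorems

**Proof of Theorem 1.** Use $p_0$, $p_1$ and $h_\infty$ from Appendix A.1. We may assume that $\rho'(p_1)=\rho(p_1)+\Delta$ with $\Delta>0$.

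Choose $N\ge3/(\Delta\rho(p_0))$. Then choose $L$ so that the first $L$ programs include $p_0,p_1$ and the remaining ones have total weight at most $\rho(p_0)/(16N)$. This condition is the same for the two priors. By Lemma 3, there are infinitely many quiet rounds $i\ge8N$ of type $(N,L)$. Consider any of them.

Once all offers are declined, $p_0$ pays 0 and $p_1$ pays 1 at every step, under every plan. The first fact gives
$$1-\varphi(\rho)\ge\rho(p_0)/W\ge\rho(p_0).$$
The second shows that passing from $\rho$ to $\rho'$ adds exactly $\Delta n$ to $V(n)$. It also adds $\Delta$ to $W$, and $W+\Delta\le1$. Hence
$$\varphi(\rho')-\varphi(\rho)=\frac{\Delta\,(1-\varphi(\rho))}{W+\Delta}\ge\Delta\rho(p_0)\ge\frac3N.$$

The interval $[\varphi(\rho),\varphi(\rho')]$ thus contains three consecutive rates $r_{j+1},r_j,r_{j-1}$ with $1\le j<N$. By Lemma 4, at $h_j$ the action 0 is the only $\rho'$-optimal action and is not $\rho$-optimal. ∎

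**Proof of Theorem 2.** Let $\beta=\kappa^B$. Choose powers of two $c$ and $D$ with $2/\varepsilon\le c<4/\varepsilon$ and $D\ge8/\beta$. The assumption on $\delta$ gives
$$\delta\le\frac{\beta}{32c}. \tag{5}$$
In this proof, $\xi_1$ refers to $\mathcal M$ and $\xi_2$ refers to $\mathcal M'$.

*Step 1: surprises.* For each history $h$ and action $a$, compute a *predicted* perception such that every other perception $e$ satisfies $\xi_1(hae)<\frac23\xi_1(h)$. A perception of largest weight qualifies, and strict inequalities between computable reals can be verified. So a parallel search finds one.

A step is a *surprise* if its perception is not the predicted one. Let $\mu(h)$ be the number of surprises in $h$. If $q\sim h$, then $2^{-l(q)}\le\xi_1(h)\le(2/3)^{\mu(h)}$, and therefore
$$\mu(h)\le2\,l(q). \tag{6}$$
This is the halving argument of Barzdin and Freivald (1972).

*Step 2: the policy.* We define $\pi$ by recursion on time. Let $h$ be a history at time $k$. For $k'<k$, set $v_{k'}=1$ if the action of $h$ at time $k'$ agrees with $\pi$ on the preceding history, and $v_{k'}=-1$ otherwise.

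For $k\le t\le m(k)$, take the cluster of $k$ in $K_t$. Let $\theta_t^0$ be the expression in Eq. (4) with all terms for times at least $k$ omitted. It involves only signs that are already defined.

Draw a pair $(q,j)$, subject to $q\sim h$ and $j>\mu(h)$, with probability proportional to $\xi_1(q)2^{-\lceil j/c\rceil}$. Given a plan $\sigma$, run $q$ against it after $h$.

- If the $j$-th surprise, counted from time 1, occurs at a time $t\le m(k)$, put $n(q,j,\sigma)=m(k)-t+1$. Let $f(q,j,\sigma)$ be the total reward at times $k,\dots,t-1$ plus $\theta_t^0\,n(q,j,\sigma)$.
- Otherwise, put $n(q,j,\sigma)=0$ and $f(q,j,\sigma)=G(q,\sigma)$.

Define
$$F(\sigma)=\mathbb E\,f(q,j,\sigma),\qquad U(\sigma)=\mathbb E\,n(q,j,\sigma).$$
Both are computable reals, because the terms are bounded by $H(k)$ and the weights have computable tails. Moreover $U(\sigma)>0$, since some $q\sim h$ produces a surprise at time $k$.

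Search for a plan $\sigma^*$ such that
$$F(\sigma^*)+\tfrac14\beta\,U(\sigma^*)>F(\sigma)\qquad\text{for all plans }\sigma. \tag{7}$$
A maximizer of $F$ qualifies, so a parallel search halts. Let $\pi(h)$ be the first action of the plan found.

*Step 3: the model.* The programs of $\mathcal M'$ are the triples $z=(q,j,u)$ with $q\in\mathcal M$, $j\ge1$ and $1\le u\le D$. The code of $z$ consists of $q$, then $1^{\lceil j/c\rceil-1}0$, then $\log_2c$ bits for $j\bmod c$, and then $\log_2D$ bits for $u$. Its unperturbed weight is
$$\xi_1(q)\,2^{-\lceil j/c\rceil}/(cD).$$
This code is decidable and prefix-free, and its total weight equals that of $\mathcal M$.

The program $z$ imitates $q$ until the time $t$ at which $q$ would produce its $j$-th surprise. At that time it *switches*. It computes the signs $v_k$ for $k\in K_t$ by comparing the actions taken with $\pi$. From time $t$ on, it outputs the $u$-th sequence of Lemma 6, writing $e^b$ for the bit $b$, and it ignores all later actions.

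The interpreter always halts, because $\pi$ is computable. By Eq. (6), the program $(q,2l(q)+1,1)$ never switches, so it is equivalent to $q$. Its length is at most $(1+2/c)\,l(q)+O(1)$. Thus $\mathcal M'$ is a terminating model, and the first claim holds.

*Step 4: the effect of the payments.* Fix a history $h$ at time $k$. A consistent program that has already switched contributes the same amount to every plan, so we may ignore it. The other consistent programs are exactly the triples with $q\sim h$ and $j>\mu(h)$. Their normalized unperturbed weights give the distribution of Step 2, with $u$ independent and uniform. Write $\bar G(\sigma)=\mathbb E\,G(z,\sigma)$.

Suppose that $z$ switches under $\sigma$ at a time $t\le m(k)$, and that $k$ is the $i$-th element of its cluster $C$ in $K_t$. By Lemma 5, $i\le B$. Whatever the signs after time $k$ are,
$$v_k\,(\theta_C-\theta_t^0)\ge\kappa^i-\frac{\kappa^{i+1}}{1-\kappa}\ge\frac\beta2.$$
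Here $v_k=1$ exactly when $\sigma$ starts with $\pi(h)$. The switching time and the signs do not depend on $u$. Averaging over $u$ by Lemma 6, and then over $(q,j)$, gives
$$
\begin{aligned}
\bar G(\sigma)&\ge F(\sigma)+\tfrac38\beta\,U(\sigma)&&\text{if $\sigma$ starts with }\pi(h),\\
\bar G(\sigma)&\le F(\sigma)-\tfrac12\beta\,U(\sigma)&&\text{otherwise.}
\end{aligned} \tag{8}
$$

*Step 5: the effect of the seed.* Let $G_0(\sigma)$ be the total reward of $\sigma$ when every perception after $h$ is the predicted one. A triple $z=(q,j,u)$ follows that path until the next surprise of $q$. Hence
$$|G(z,\sigma)-G_0(\sigma)|\le n(q,\mu(h)+1,\sigma).$$
The event $j=\mu(h)+1$ is independent of $q$. It has probability at least $1/(2c)$, since the weights of the values of $j$ halve every $c$ steps. It follows that
$$\mathbb E\,|G(z,\sigma)-G_0(\sigma)|\le2c\,U(\sigma).$$

Now fix any seed $d$. Up to a positive factor and an additive constant that do not depend on $\sigma$, the $\xi_2$-value of $\sigma$ is
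$$\tilde G(\sigma)=\frac{\mathbb E[(1-\delta d(z))\,G(z,\sigma)]}{\mathbb E[1-\delta d(z)]}.$$
All expectations here are over $z$. Using $|d(z)-\mathbb Ed|\le1$ and Eq. (5), we obtain
$$|\tilde G(\sigma)-\bar G(\sigma)|
=\frac{\delta\,\bigl|\mathbb E[(d(z)-\mathbb Ed)(G(z,\sigma)-G_0(\sigma))]\bigr|}{\mathbb E[1-\delta d(z)]}
\le4c\delta\,U(\sigma)\le\tfrac18\beta\,U(\sigma).$$

Combine this with Eqs. (7) and (8). Every plan $\sigma$ that does not start with $\pi(h)$ satisfies
$$\tilde G(\sigma^*)\ge F(\sigma^*)+\tfrac14\beta\,U(\sigma^*)>F(\sigma)\ge\tilde G(\sigma).$$
So $\pi(h)$ is the only optimal action. ∎

**Proof of Theorem 3.** Suppose that a policy $\pi$ is optimal with positive probability. We will show that its decisions need large margins. We then use up the prior mass by repeatedly choosing an unlikely outcome, in the manner of the diagonal argument of Putnam (1963).

Consider the σ-algebra generated by all seed coordinates except the $d(q_x)$ with $|x|\ge n$. As $n$ grows, these σ-algebras generate the whole product σ-algebra. By Lévy's zero-one law, there are $n_0\ge1$ and values for all coordinates except the $d(q_x)$ with $|x|\ge n_0$, given which $\pi$ is optimal with probability greater than $0.9$. Fix these values.

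Let $\bar\rho$ be the prior obtained by setting each remaining coordinate to $1/2$. Then $\xi_2=\bar\rho+\Delta$, where $\Delta$ is supported on the $q_x$ with $|x|\ge n_0$ and has the values
$$\Delta_x=\delta\,\xi_1(q_x)\,(1/2-d(q_x)).$$
Since $\Delta$ and $-\Delta$ have the same distribution,
$$\Pr[\pi\text{ is optimal for both }\bar\rho+\Delta\text{ and }\bar\rho-\Delta]>0.8. \tag{9}$$

Fix $L\ge n_0$, and put $R_j=\sum_{n=\max(n_0,j+1)}^L\gamma_n$. We construct histories $h_0,\dots,h_L$, each at the start of a phase of the lookup environments, with two properties:

- For $\max(n_0,j)\le n\le L$, at least $2^{n-j}$ strings $x$ of length $n$ satisfy $q_x\sim h_j$.
- For $j<L$,
$$2^{j+1}\bar\rho(h_{j+1})\le2^j\bar\rho(h_j)-\delta R_j/32. \tag{10}$$

Let $h_0$ be empty, and suppose that $h_j$ is given with $j<L$.

*Choosing the table.* For each $n$ with $\max(n_0,j+1)\le n\le L$, take $2^{n-j}$ of the consistent strings of length $n$ and divide them into pairs. Give each such pair the weight $2^{-n}\gamma_n$. The total weight of all pairs is $2^{-j-1}R_j$.

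For a pair $\{x,y\}$ of weight $w$, the variable $\Delta_x$ is independent of $\Delta_y$ and uniform on an interval of length at least $\delta w$. Thus $|\Delta_x-\Delta_y|\ge\delta w/4$ with probability at least $1/2$. The weighted fraction of pairs with this property lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

Since $0.8+1/3>1$, we can choose a value of $\Delta$ that lies in the event of Eq. (9) and satisfies
$$\Gamma:=\sum_{\text{pairs }\{x,y\}}|\Delta_x-\Delta_y|\ge\frac{\delta}{16}\,2^{-j-1}R_j.$$
This choice may depend on $j$, whereas $\bar\rho$ and $\pi$ stay fixed.

From each pair, put a member with the larger value of $\Delta$ into $X^+$ and the other member into $X^-$. Extend $h_j$ by actions that spell $(X^+,X^-)$, each answered by $e^0$. Call the result $g$, let $k$ be its time, and write $H=H(k)$.

*Choosing the outcome.* The reward from a lookup environment at times $k,\dots,m(k)$ depends only on the first action of the plan. So for each $a\ne0$, passing from $\bar\rho$ to $\bar\rho\pm\Delta$ changes $Q(g,0)-Q(g,a)$ by exactly $\pm H\Gamma$. The action $\pi(g)$ is optimal for both signs. Consequently, for some $a\ne0$,
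$$|Q_{\bar\rho}(g,0)-Q_{\bar\rho}(g,a)|\ge H\Gamma.$$
Hence there is an action $b$ with $|Q_{\bar\rho}(g,b)-H\bar\rho(g)/2|\ge H\Gamma/2$.

Take a plan attaining $Q_{\bar\rho}(g,b)$. Let $g^0$ and $g^1$ be the extensions of $g$ that it produces when all $H$ perceptions are $e^0$ and when all are $e^1$, respectively. Programs consistent with $g^1$ pay $H$, and programs consistent with $g^0$ pay 0. Therefore
$$H\bar\rho(g^1)\le Q_{\bar\rho}(g,b)\le H\,(\bar\rho(g)-\bar\rho(g^0)).$$
It follows that one of $g^0,g^1$ has weight at most $(\bar\rho(g)-\Gamma)/2$. Take it as $h_{j+1}$.

This history ends the phase and is consistent with exactly one member of each pair, which gives the first property. Eq. (10) follows from $\bar\rho(g)\le\bar\rho(h_j)$ and the lower bound on $\Gamma$.

*The contradiction.* Sum Eq. (10) over $0\le j<L$. Each $\gamma_n$ with $n_0\le n\le L$ occurs in exactly $n$ of the sums $R_j$, so
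$$0\le2^L\bar\rho(h_L)\le1-\frac{\delta}{32}\sum_{n=n_0}^Ln\gamma_n.$$
The right-hand side is negative for large $L$, which is a contradiction. ∎
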